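# Learning a Preference Vector beyond Gaussian Contexts: the Extra Cost Is Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many pairwise comparisons are needed to recover a linear preference vector in $\mathbb R^n$ with error $\epsilon$ and confidence $1-\delta$. The setting is Simeone's offline feasibility model for aligning Large Language Models (LLMs). For Gaussian contexts the answer is known to be of order $(n+\log(1/\delta))/\epsilon$. For other contexts, existing bounds multiply $n$ by a factor that can be exponentially large.

We remove this factor from $n$. Suppose that the context coordinates are i.i.d. with a finite fourth moment, and that $\epsilon$ is at least twice the identifiability limit. Then $O(n/\epsilon)$ comparisons suffice, plus a term independent of $n$.

For binomial scores with $d$ trials and fixed success probability, we show that the sample complexity is of order
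$$\frac{n+e^{\Theta(1/(d\epsilon^2))}\log(1/\delta)}{\epsilon},$$
down to the optimal resolution $\epsilon\asymp1/d$. The feasibility region alone does not shrink this fast. Our algorithm therefore extracts from it a list of dimension-free size and runs a tournament on the list.

**Keywords:** Alignment, Offline Feasibility Problem, Sample Complexity, Discrete Contexts

# 1 | Introduction

An LLM is often aligned by showing a user two answers and recording the preferred one. Simeone [1] describes each answer by a *context*, a vector of $n$ scores such as clarity or friendliness. The user is described by a unit vector $v^*$ of weights. Each comparison is then a linear constraint on $v^*$. The Cutting Plane Preference Learner (CPPL) of [1] returns the normalized mean of the region that satisfies all the constraints.

The main theorem of [1], Theorem 4.2, concerns isotropic Gaussian contexts. It states that $O(\sqrt n\log(n/\delta)/\epsilon)$ comparisons give error $\epsilon$. This dependence on $n$ needs a correction. The proof treats pairs of coordinates as separate planar problems, although each label depends on all coordinates. The correct order is $(n+\log(1/\delta))/\epsilon$ [2, 3], and Lemma 4 recalls the lower bound. We call this order the *Gaussian rate*.

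### Motivation

Real scores are discrete. The binomial analysis of [1] passes through a normal approximation, so it stops at errors of order $1/\sigma$, where $\sigma^2$ is the variance of a score. Below that scale, two preference vectors may disagree only on very rare comparisons. Standard learning bounds then ask for about $n$ of these rare comparisons.

### Goal

Our goal is to remove the Gaussian hypothesis from the main theorem of [1], keep the optimal dependence on $n$, and determine the remaining cost for binomial scores.

### Original Contribution

Let $k^*$ be the minimax sample complexity.

1. **General scores (Theorem 4.3).** Let the scores be i.i.d. with any law $\nu$ of kurtosis at most $\kappa$. Let $\epsilon_0$ be the supremum of the distances between preference vectors that comparisons cannot distinguish. For $\epsilon_0<\epsilon\le1/6$,
$$\frac{n+\log(1/\delta)}{16\epsilon}\le k^*\le\frac{C_\kappa\,n}{\epsilon-\epsilon_0}+F(\nu,\epsilon)\log\frac1\delta ,$$
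where $F$ does not depend on $n$. For $\epsilon<\epsilon_0/2$ and large $n$, no sample size suffices.

2. **Binomial scores (Theorem 4.4).** For every $n$, we bound $k^*$ above and below by expressions that differ only in their absolute constants. The range of accuracy extends from order $1/\sigma$ to order $1/\sigma^2$.

3. **The feasibility region (Theorems 4.1, 4.2 and 4.5).** At the Gaussian rate, the region is covered by a number of $\epsilon$-balls independent of $n$, even for dependent scores. One ball suffices if the planar marginals have bounded densities. For binomial scores, shrinking the region to the ball around $v^*$ can take $ne^{\Omega(d)}$ comparisons where our algorithm takes $O(nd)+e^{O(d)}$.

## 1.1. Outline

Chapter 2 collects the tools and reviews earlier work. Chapter 3 defines the model. Chapter 4 presents the algorithm and the proofs. Chapter 5 discusses limitations and open questions.

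# 2 | Related Works

This chapter first records the results and ideas that we borrow, and then the best earlier guarantees. Throughout, $C$ is an absolute constant that may change between occurrences. Subscripts such as $C_\kappa$ indicate dependence on a parameter.

## 2.1. Related Problems and Solutions

### 2.1.1. Probabilistic Tools

**(T1) Nets [4].** Consider a family of sets of VC dimension at most $n$, such as the homogeneous halfspaces of $\mathbb R^n$. Draw at least $C\alpha^{-1}(n\log(2/\alpha)+\log(2/\gamma))$ i.i.d. points. With probability at least $1-\gamma$, every set of probability greater than $\alpha$ contains one of them.

**(T2) Berry–Esseen [5].** Let a sum of independent variables, each within $1$ of its mean, have variance $s^2$. Its distribution function is uniformly within $C/s$ of the Gaussian one with the same mean and variance.

**(T3) Lindeberg replacement [6].** Let $\Psi:\mathbb R^3\to\mathbb R$ have bounded third derivatives, and let the $X_j$ be independent and centered. Replace the $X_j$ with $j\in J$ by independent Gaussians with the same mean and variance. Then $\mathbb E\Psi(\sum_jX_ja_j)$ changes by at most $C_\Psi\sum_{j\in J}\|a_j\|^3\,\mathbb E|X_j|^3$.

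**(T4) Esseen's inequality [7].** For a random vector $W\in\mathbb R^2$ and $\rho>0$,
$$\sup_z\mathbb P(\|W-z\|\le\rho)\le C\rho^2\int_{\|s\|\le1/\rho}\big|\mathbb Ee^{i\langle s,W\rangle}\big|\,ds .$$

**(T5) Random matrices [8, 9].** Let $G$ be a $k\times l$ matrix, $k\ge l$, with i.i.d. centered subgaussian entries of variance $2$. There is a constant $D$, depending only on the subgaussian norm, such that with probability at least $1-De^{-l/D}$,
$$\|G\|\le D\sqrt k,\qquad \|\zeta\|\le D\sqrt{\frac{\log(ek/l)}{l}}\,\|\zeta\|_1\quad\text{for all }\zeta\in\ker G^\top .$$

### 2.1.2. Sorting, Slicing and Selection

The common-witness argument at dyadic scales in Lemma 3 comes from the sortedness test of Ergün et al. [10]. The matrix of slice means is that of Li's sliced inverse regression [11]. Tournaments and minimum-distance tests go back to Le Cam, Birgé and Yatracos; see [12, 13]. Treating large and small weights separately is standard for halfspaces [14], and the exponential tilting in Section 4.3.3 is Cramér's method.

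## 2.2. State of the Art Review

### 2.2.1. Regular Contexts

Long [2, 3] established the Gaussian rate, and Balcan and Long [15] extended it to isotropic log-concave laws. Barbier et al. [16] computed the exact Bayes error for Gaussian data when $k/n$ converges.

For a general law, let $\omega(\epsilon)$ be the smallest probability that two unit vectors at distance at least $\epsilon$ label a sample differently. Hanneke's optimal learner [17] gives
$$k^*=O\big((n+\log(1/\delta))/\omega(\epsilon)\big),\tag{2.1}$$
which is the best general bound we know of. It equals the Gaussian rate only if $\omega(\epsilon)\gtrsim\epsilon$.

Conditions of this kind are usually secured by lower bounds on planar marginals. Examples are the density conditions of [18] and, for logistic regression, the two-dimensional margin condition of Chardon, Lerasle and Mourtada [19]. For product measures, [19] shows that the margin condition depends strongly on the direction of $v^*$.

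### 2.2.2. Discrete Contexts

Ai et al. [20] allow subgaussian coordinates, with an error term in $\|v^*\|_\infty$ that does not vanish as $k$ grows. Dirksen and Mendelson [21] and Chen and Yuan [22] avoid such a term by inserting random thresholds, which an offline preference dataset does not contain.

Komarova [23] describes the identified sets of binary choice models with discrete regressors. Ge, Juba and Vorobeychik [24] show that recovery from noiseless comparisons can be impossible when the law of the pairs is arbitrary.

For binomial scores, the proof of Theorem 4.4 shows that $\omega(\epsilon)$ is exponentially small in $1/(\sigma\epsilon)^2$. Bound (2.1) multiplies $n$ by this exponential. We know of no earlier result that separates the two.

# 3 | Problem Formulation and Methods

This chapter fixes the data model, the performance criterion and the assumptions. We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, with $n\ge2$, and $\mathcal B(u,r)=\{v\in\mathbb S:\|v-u\|\le r\}$. We take $0<\delta\le1/4$ and set
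$$N=n+\log(1/\delta).$$
Dividing $\delta$ by $2$ or $3$ at most doubles $N$.

## 3.1. Interaction Protocol

In each of $k$ independent rounds, two answers have contexts $c_1^i,c_2^i\in\mathbb R^n$. Put $X^i=c_1^i-c_2^i$. As in [1], the user reports $p_i=\mathbb 1\{\langle X^i,v^*\rangle<0\}$. We use the labels $y_i=1-2p_i\in\{-1,1\}$. Ties are allowed and receive the label $1$.

## 3.2. Offline Feasibility Problem

The feasibility region is
$$\mathbf V=\{u\in\mathbb S:\ y_i\langle X^i,u\rangle\ge0\text{ for all }i\}.$$
It contains $v^*$ and is closed under normalized nonnegative combinations. In particular, it contains the output of CPPL.

**Definition 1 (Sample Complexity).** $k^*=k^*(n,\epsilon,\delta)$ is the least $k$ for which some estimator satisfies $\mathbb P(\|\hat v-v^*\|\le\epsilon)\ge1-\delta$ for every $v^*\in\mathbb S$. The estimator may be randomized and may know the context law.

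## 3.3. Model Assumptions

**Assumption 1 (Common Isotropic Law).** *The two contexts are independent copies of a vector $c$ whose covariance is a positive multiple of the identity.*

Translating or rescaling the contexts does not change the labels, so we take $\mathbb Ec=0$ and $\operatorname{Cov}(c)=I$. Assumption 1 is always in force. The next assumption is used only where stated.

**Assumption 2 (Independent Scores).** *The coordinates of $c$ are i.i.d. with law $\nu$, and $\mathbb Ec_j^4\le\kappa$ for some $\kappa\ge3$.*

Expanding the fourth power shows that Assumption 2 implies
$$\mathbb E\langle c,h\rangle^4\le\kappa\qquad\text{for all }h\in\mathbb S.\tag{3.1}$$

**Definition 2 (Resolution).** Under Assumption 2, $\epsilon_0=\epsilon_0(\nu)$ is the supremum of $\|u-u'\|$ over all $n$ and all unit vectors $u,u'$ that produce the same label almost surely.

For example, Poisson scores have $\epsilon_0=0$, because the directions of integer vectors are dense in $\mathbb S$.

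# 4 | Proposed Algorithm and Analysis

We first present the algorithm, then describe the shape of $\mathbf V$, and finally derive the sample complexity in three cases.

## 4.1. Proposed Algorithm

A *match* between $u,u'\in\mathbb S$ is a test that declares one of them the winner. It has *error $\gamma$ at radius $r$* if $u$ wins with probability at least $1-\gamma$ whenever $v^*\in\mathcal B(u,r)$, and likewise for $u'$.

**Algorithm 4.1** Cutting Plane Tournament, with parameters $r,\lambda,k_1,k_2$

1. Compute $\mathbf V$ from the first $k_1$ comparisons.
2. Choose a maximal list $\mathcal L\subset\mathbf V$ with pairwise distances greater than $r$.
3. Using $k_2$ further comparisons, play a match between every two candidates at distance at least $\lambda$.
4. Return an undefeated candidate, or any candidate if there is none.

**Lemma 1 (Tournament).** *Suppose that every match has error $\gamma$ at radius $r$. Given the first $k_1$ comparisons, the output is within $\lambda+r$ of $v^*$ with probability at least $1-|\mathcal L|\gamma$.*

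*Proof.* By maximality, some $u_0\in\mathcal L$ is within $r$ of $v^*$. It wins all its matches with probability at least $1-|\mathcal L|\gamma$. In that case it is undefeated, and every undefeated candidate is within $\lambda$ of it. □

## 4.2. Dissection of the Context Distribution

Let $Z=\langle c,v^*\rangle$. Attach to $c$ its quantile rank $R$, breaking ties by independent randomization. Thus $R$ is uniform on $[0,1]$, and $Z$ is almost surely a nondecreasing function of $R$. Ranks are used only in the analysis.

Fix an integer $M\ge1$. *Slice $i$* is the event $(i-1)/M<R\le i/M$. Let $J_i$ be the smallest closed interval carrying $Z$ on slice $i$. These intervals have disjoint interiors. Define
$$\mu_i=\mathbb E[c\mid\text{slice }i],\qquad\Lambda=\frac1M\sum_{i=1}^M\mu_i\mu_i^\top .$$

Choose a slice uniformly, draw $c,c'$ independently from it, and put $\Delta=c-c'$. Each of $c,c'$ has the original context law, and
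$$\mathbb E\,\Delta\Delta^\top=2(I-\Lambda).\tag{4.1}$$
Hence $0\preceq\Lambda\preceq I$. Since $\Lambda$ has rank at most $M$, we get $\operatorname{tr}\Lambda\le M$.

**Lemma 2 (Slice Widths).** *For $1\le x\le M$, the fraction of slices with $|J_i|>x/M$ is at most $5x^{-2/3}$.*

*Proof.* Put $T=x^{1/3}$. At most $2TM/x$ such intervals lie inside $[-T,T]$. By Chebyshev's inequality, at most $M/T^2$ intervals miss $(-T,T)$. Every other interval has $T$ or $-T$ in its interior, so there are at most two of them. The fraction is at most $2T/x+T^{-2}+2/M\le5x^{-2/3}$. □

The next lemma says that every feasible utility is almost constant on most slices.

**Lemma 3 (Flatness on Slices).** *For every $\eta\in(0,1)$ there is $B=B(\eta)\ge1$ with the following property. If $k\ge BMN$, then with probability at least $1-\delta$,*
$$\mathbb P_\Delta\big(|\langle\Delta,u\rangle|>B/M\big)\le\eta\qquad\text{for all }u\in\mathbf V .$$

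*Proof.* Put $\beta=\eta/59$ and attach ranks to the sampled contexts.

*Step 1: there are few inversions at each scale.* For each $j\ge0$ with $\ell_j:=2^j/M<2$, let
$$D_j=\{0<R_1-R_2\le\ell_j\},\qquad\text{so that}\qquad \ell_j/4\le\mathbb P(D_j)\le\ell_j .$$
By Chernoff's bound, at least $B2^jN/8$ samples fall in $D_j$, except with probability $e^{-B2^jN/32}$. For large $B$ this probability is at most $\delta2^{-j-2}$.

A sample in $D_j$ has label $1$, so it satisfies $\langle X,u\rangle\ge0$ for all $u\in\mathbf V$. Apply (T1) to the law conditioned on $D_j$, with $\alpha=\beta2^{-j/2}$ and $\gamma=\delta2^{-j-2}$. It requires at most $C_\beta(j+1)2^{j/2}N$ points, which we have if $B$ is large. Summing the failure probabilities, with probability at least $1-\delta$,
$$\mathbb P\big(D_j\cap\{\langle X,u\rangle<0\}\big)\le\beta2^{-j/2}\ell_j\qquad\text{for all }j\text{ and all }u\in\mathbf V.\tag{4.2}$$

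*Step 2: most points are correctly sorted.* Assume (4.2) and fix $u\in\mathbf V$. Call $(c,R)$ and $(c',R')$ *inverted* if $(R-R')\langle c-c',u\rangle<0$. Let $b_j(c,R)$ be the probability that an independent point is inverted with $(c,R)$ and has rank within $\ell_j$ of $R$. By (4.2), $\mathbb Eb_j\le2\beta2^{-j/2}\ell_j$.

Call $(c,R)$ *good* if $|\langle c,u\rangle|\le\beta^{-1/2}$ and $b_j(c,R)<\ell_j/4$ for all $j$. By Chebyshev's and Markov's inequalities, a point fails to be good with probability at most
$$\beta+8\beta\sum_{j\ge0}2^{-j/2}\le29\beta .$$

We claim that two good points with $\ell:=R-R'>1/M$ are never inverted. If they were, every point with rank in $(R',R)$ would be inverted with one of them. Choosing $j$ with $\ell\le\ell_j<2\ell$ would then give
$$\ell\le b_j(c,R)+b_j(c',R')<\ell_j/2<\ell .$$

*Step 3: most slices have a short range.* Let $I_i$ be the smallest closed interval containing the values $\langle c,u\rangle$ of the good points of slice $i$. By Step 2, intervals whose indices have the same parity have disjoint interiors. Therefore $\sum_i|I_i|\le4\beta^{-1/2}$, and at most a fraction $\beta$ of the slices have $|I_i|>4\beta^{-3/2}/M$.

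The event $|\langle\Delta,u\rangle|>4\beta^{-3/2}/M$ requires such a slice, or one of the two points not to be good. Its probability is at most $\beta+58\beta=\eta$. Take $B\ge4\beta^{-3/2}$. □

**Theorem 4.1 (Dimension-Free List).** *Assume (3.1). Let $0<r\le1$, $B=B(1/(128\kappa))$, $M=\lceil4B/r\rceil$ and $k\ge BMN$. With probability at least $1-\delta$, every $\mathcal L\subset\mathbf V$ with pairwise distances greater than $r$ satisfies*
$$|\mathcal L|\le\Big(1+\frac{4\operatorname{diam}\mathbf V}{r}\Big)^{3\operatorname{tr}\Lambda}\le(9/r)^{3M}.\tag{4.3}$$

*Proof.* Work on the event of Lemma 3. Take $u,u'\in\mathbf V$ at distance greater than $r$, and put $h=(u-u')/\|u-u'\|$. Then $|\langle\Delta,h\rangle|\le2B/(Mr)\le1/2$, except with probability $1/(64\kappa)$. Also $\mathbb E\langle\Delta,h\rangle^4\le16\kappa$. By Cauchy–Schwarz,
$$\mathbb E\langle\Delta,h\rangle^2\le\tfrac14+\tfrac12 ,$$
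so (4.1) gives $h^\top\Lambda h\ge5/8$.

Let $P$ be the orthogonal projection onto the eigenvectors of $\Lambda$ with eigenvalue at least $1/3$. Its rank is at most $3\operatorname{tr}\Lambda$. Since $h^\top\Lambda h\le\|Ph\|^2+1/3$, we have $\|Ph\|\ge1/2$.

Thus $P$ maps $\mathcal L$ injectively to an $r/2$-separated subset of a ball of radius $\operatorname{diam}\mathbf V$ in the range of $P$. Comparing volumes gives the first inequality. The second follows from $\operatorname{diam}\mathbf V\le2$ and $\operatorname{tr}\Lambda\le M$. □

## 4.3. Sample Complexity

We start from a lower bound that holds for every context law. The argument is classical; see [2].

**Lemma 4 (Lower Bounds).**

*(i) If two unit vectors at distance greater than $2\epsilon$ give different labels with probability $q\le1/2$, then $k^*\ge\log(1/\delta)/(4q)$. If $q=0$, then $k^*=\infty$.*

*(ii) If $\epsilon\le1/6$, then $k^*\ge N/(16\epsilon)$.*

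*Proof.* (i) The two datasets coincide with probability $(1-q)^k\ge e^{-2qk}$. No output is then accurate for both vectors. Hence $2\delta\ge e^{-2qk}$, and the claim follows from $\delta\le1/4$.

(ii) Rotate a pair of vectors at angle $3\epsilon$ in a fixed plane. Their average disagreement probability is at most $3\epsilon/\pi$. Part (i) therefore gives $k^*\ge\log(1/\delta)/(4\epsilon)$.

Next let $k\le(n-1)/(6\epsilon)$, draw $v^*$ uniformly, and fix the contexts and the estimator's randomness. The $k$ hyperplanes create at most
$$2\sum_{i\le n-1}\binom{k}{i}\le2\Big(\frac{e}{6\epsilon}\Big)^{n-1}$$
cells [25], and the output is constant on each cell. An $\epsilon$-ball meets $\mathbb S$ in a cap of normalized measure at most
$$\frac{\int_0^\epsilon s^{n-2}(1-s^2)^{-1/2}ds}{2\int_0^1s^{n-2}(1-s^2)^{-1/2}ds}\le\frac{\epsilon^{n-1}}2 .$$
The success probability is thus at most $(e/6)^{n-1}<1/2$. So $k^*\ge n/(12\epsilon)$, and a weighted average of the two bounds proves (ii). □

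### 4.3.1. Bounded Density Case

**Definition 3 (Spread Contexts).** Let $K\ge1$ and $\rho\ge0$. The context is *$(K,\rho)$-spread* if
$$\mathbb P(\langle c,v\rangle\in I,\ \langle c,h\rangle\in J)\le K|I||J|$$
for all orthonormal $v,h$ and all intervals $I,J$ of length at least $\rho$.

**Theorem 4.2 (Sample Complexity for Spread Contexts).** *There is an absolute constant $C$ such that the following holds for $(K,\rho)$-spread contexts. If $0<\epsilon\le1$, $\epsilon\ge CK\rho$ and $k\ge CKN/\epsilon$, then $\mathbf V\subset\mathcal B(v^*,\epsilon)$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 3 with failure probability $\delta/2$, with $B=B(1/4)$, and with $M=\lceil720K(B+90)/\epsilon\rceil$. For large $C$ we have $\rho\le1/M$. By Lemma 2, at most a quarter of the slices have $|J_i|>90/M$.

Write $u\in\mathbf V\setminus\{\pm v^*\}$ as $\alpha v^*+\beta h$, where $h\perp v^*$ is a unit vector and $\beta>0$. Consider a slice with $|J_i|\le90/M$ and condition on $c'$. The event $|\langle\Delta,u\rangle|\le B/M$ confines $(\langle c,v^*\rangle,\langle c,h\rangle)$ to a rectangle with sides $90/M$ and $2(B+90)/(\beta M)$. Its probability given the slice is at most
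$$M\cdot K\cdot\frac{90}M\cdot\frac{2(B+90)}{\beta M}\le\frac{\epsilon}{4\beta}.$$
Lemma 3 now gives $3/4\le1/4+\epsilon/(4\beta)$, that is, $\beta\le\epsilon/2$.

If $\alpha<0$, then $h=(u-\alpha v^*)/\beta$ would be feasible and would violate the bound just proved. Hence $\alpha\ge0$ and $\|u-v^*\|\le\sqrt2\beta\le\epsilon$.

Finally, $-v^*$ is feasible only if all $k$ comparisons are ties. Splitting on $|\langle c,h\rangle|\le2$ for a unit $h\perp v^*$ shows that every atom of $Z$ has mass at most $1/4+4K/M\le1/2$. So $-v^*$ is feasible with probability at most $2^{-k}\le\delta/2$. □

The isotropic Gaussian is $(1,0)$-spread, so this contains the corrected form of [1, Theorem 4.2]. It requires no lower bound on a density and no moment beyond the second.

### 4.3.2. General Independent Case

Here Assumption 2 holds, and $\mathbf V$ may remain large. We construct matches whose cost is only logarithmic in $n$.

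**Lemma 5 (Uniform Margin).** *For every $\theta>\epsilon_0$ there is $\tau=\tau(\nu,\theta)\in(0,1]$ such that, for all $n$ and all $w,w'\in\mathbb S$ with $\|w-w'\|\ge\theta$,*
$$\mathbb P\big(\langle X,w\rangle>\tau,\ \langle X,w'\rangle<-\tau\big)\ge\tau .$$

*Proof.* Suppose not, and choose a counterexample for each $\tau=1/l$. Let $a_j^l\in\mathbb R^2$ be the pair of $j$-th coordinates of its two vectors. Sort these pairs by decreasing norm and pad with zeros, so that $\|a_j^l\|^2\le2/j$.

Along a subsequence, $a_j^l\to a_j$ for every $j$, and $\sum_ja_j^l(a_j^l)^\top\to\Gamma$. The matrix $\Gamma$ has unit diagonal and $\Gamma_{12}\le1-\theta^2/2$. By Fatou's lemma, $\Gamma':=\Gamma-\sum_ja_ja_j^\top\succeq0$.

Choose $j_l\to\infty$ so slowly that $\sum_{j\le j_l}\|a_j^l-a_j\|^2\to0$. The central limit theorem applies to the terms with $j>j_l$. Hence $\sum_jX_ja_j^l$ converges in law to $W+G$, where $W=\sum_jX_ja_j$ and $G\sim\mathcal N(0,2\Gamma')$ is independent of $W$. By the portmanteau theorem and symmetry, $W+G$ is supported in
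$$Q=\{(x,y):xy\ge0\}.$$

If $\Gamma'\ne0$, this support is a union of parallel lines. Every line contained in $Q$ passes through the origin, so the support is a single line. The two coordinates have equal variances, so that line is the diagonal. This contradicts $\Gamma_{12}<1$, and therefore $G=0$.

Each tail $\sum_{j>J}X_ja_j$ is a difference of two i.i.d. vectors, so its support contains $0$. Hence $\sum_{j\le J}X_ja_j$ is also supported in $Q$. Let $w,w'\in\mathbb R^J$ collect the first and second entries of $a_1,\dots,a_J$. Then $\langle X,w\rangle\langle X,w'\rangle\ge0$ almost surely.

It follows that $w+sw'$ and $sw+w'$ give the same label almost surely, for every $s>0$. Normalize them, let $s\to0$, and then let $J\to\infty$. This yields $\epsilon_0\ge\theta$, a contradiction. □

A candidate approximates $v^*$ only to within $r$, which may be far larger than $\tau$. The next proof handles this by writing $v^*$ as a vector from a small family plus a remainder that acts as symmetric noise.

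**Lemma 6 (General Match).** *Let $\theta>\epsilon_0$ and $0<r\le1/4$. There is $D=D(\nu,\theta,r)$ such that any $u,u'\in\mathbb S$ with $\|u-u'\|\ge\theta+10r$ have a match with error $n^De^{-k_2/D}$ at radius $r$.*

*Proof.* Take $\tau$ from Lemma 5. Fix smooth nondecreasing functions $\phi$ and $\psi$ such that:

- $\phi=0$ on $(-\infty,\tau/4]$ and $\phi=1$ on $[\tau/2,\infty)$;
- $\psi=-1$ on $(-\infty,0]$ and $\psi=1$ on $[\tau/8,\infty)$.

Write $\mathbb E_v$ for expectation when $v$ generates the labels. Fix $v\in\mathcal B(u,r)$ and $v'\in\mathcal B(u',r)$.

*Step 1: projection.* For a small $\beta>0$, let $S$ be the set of coordinates at which one of $u,u',v,v'$ exceeds $\beta$ in absolute value. Then $|S|\le s:=\lceil4/\beta^2\rceil$.

Let $H$ be the $n\times2$ matrix $[u\ u']$ with its rows in $S$ set to zero. Let $E$ be spanned by $\mathbb R^S$ and by the left singular vectors of $H$ with singular value at least $r$. Then $E\subset\mathbb R^S+\operatorname{span}(u,u')$, and both $u$ and $u'$ are within $r$ of $E$.

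Let $\bar v,\bar v'$ be the orthogonal projections of $v,v'$ onto $E$. They are within $2r$ of $v,v'$, so their norms are at least $1/2$. Their normalizations are within $5r$ of $u,u'$, and hence at distance at least $\theta$ from each other. By Lemma 5, the function
$$g(x)=\phi(\langle x,\bar v\rangle)\,\phi(-\langle x,\bar v'\rangle)$$
satisfies $\mathbb Eg(X)\ge\tau$.

Outside $S$, each of $\bar v,\bar v'$ has the form $H\alpha$ with $\|\alpha\|\le1/r$. Its entries there are therefore at most $\sqrt2\beta/r$ in absolute value.

*Step 2: the labels are biased on the support of $g$.* We have $\mathbb E_v[yg(X)]\ge\mathbb E[\psi(\langle X,v\rangle)g(X)]$. Form $\tilde X$ by replacing the coordinates outside $S$ with independent $\mathcal N(0,2)$ variables. By (T3), this changes both $\mathbb E[\psi(\langle X,v\rangle)g(X)]$ and $\mathbb Eg(X)$ by at most $C_{\kappa,\tau}\beta/r$. Choose $\beta$ so that this is at most $\tau^2/64$.

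The vector $v-\bar v$ vanishes on $S$ and is orthogonal to $\bar v$ and $\bar v'$. So $\xi=\langle\tilde X,v-\bar v\rangle$ is a centered Gaussian of variance at most $2$, independent of $(\langle\tilde X,\bar v\rangle,\langle\tilde X,\bar v'\rangle)$.

Condition on this pair. If $g(\tilde X)>0$, then $\langle\tilde X,\bar v\rangle>\tau/4$. The conditional mean of $\psi(\langle\tilde X,v\rangle)$ is then at least $2\mathbb P(\xi\ge-\tau/8)-1\ge\tau/16$. Consequently
$$\mathbb E_v[yg(X)]\ge\frac\tau{16}\Big(\tau-\frac{\tau^2}{64}\Big)-\frac{\tau^2}{64}\ge\frac{\tau^2}{32}.$$
Under $v'$ we have $-y\ge\psi(-\langle X,v'\rangle)$, and the same argument gives $\mathbb E_{v'}[yg(X)]\le-\tau^2/32$.

*Step 3: the test.* There are at most $(n+1)^s$ possible sets $S$. For each, take a $\zeta$-net of the unit ball of $\mathbb R^S+\operatorname{span}(u,u')$. Moving $\bar v,\bar v'$ to net points changes $g(X)$ by at most $C_\tau\zeta$ in $L^1$.

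For small $\zeta=\zeta(\tau)$ we obtain a family $\mathcal G$ of at most $(n+1)^s(3/\zeta)^{2s+4}$ functions with values in $[0,1]$. It does not depend on $v,v'$. For every pair $v,v'$ as above, some $g\in\mathcal G$ satisfies
$$\mathbb E_v[yg]-\mathbb E_{v'}[yg]\ge\tau^2/32 .$$

Let $\hat{\mathbb E}$ be the empirical mean over the $k_2$ samples. Declare $u$ the winner exactly when some $v\in\mathcal B(u,r)$ satisfies
$$\big|\hat{\mathbb E}[yg]-\mathbb E_v[yg]\big|<\tau^2/64\qquad\text{for all }g\in\mathcal G .$$
The decision is correct whenever $v^*$ itself satisfies these inequalities. By Hoeffding's inequality, this fails with probability at most $2|\mathcal G|e^{-k_2\tau^4/8192}$. □

**Theorem 4.3 (Sample Complexity for General Independent Scores).** *Under Assumption 2, for every $\epsilon_0<\epsilon\le1$ there is $F(\nu,\epsilon)<\infty$ such that, for all $n\ge2$ and $\delta\le1/4$,*
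$$k^*\le\frac{C_\kappa\,n}{\epsilon-\epsilon_0}+F(\nu,\epsilon)\log\frac1\delta .\tag{4.4}$$
*If $\epsilon<\epsilon_0/2$, then $k^*=\infty$ for all sufficiently large $n$.*

*Proof.* Run Algorithm 4.1 with
$$r=(\epsilon-\epsilon_0)/12,\qquad\theta=\epsilon_0+r,\qquad\lambda=\theta+10r,$$
so that $\lambda+r=\epsilon$. By Theorem 4.1, $k_1\le C_\kappa N/r$ comparisons suffice to bound $|\mathcal L|$ by a function of $\kappa$ and $r$, with probability at least $1-\delta/2$.

By Lemmas 1 and 6, the tournament then fails with probability at most $\delta/2$ for some
$$k_2\le F_1\big(\log n+\log(1/\delta)\big),\qquad F_1=F_1(\nu,\epsilon)\ge1 .$$
Since $F_1\log n\le n+F_1\log F_1$, the sum $k_1+k_2$ has the form (4.4).

If $\epsilon<\epsilon_0/2$, there are two indistinguishable vectors at distance greater than $2\epsilon$. Pad them with zeros and apply Lemma 4(i). □

By Lemma 4(ii), the coefficient of $n$ in (4.4) is optimal up to a function of $\kappa$ whenever $2\epsilon_0\le\epsilon\le1/6$.

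### 4.3.3. Binomial Case

Now let the scores be i.i.d. $\operatorname{Bin}(d,m)$, with variance $\sigma^2=dm(1-m)$. In this section $X$ is the difference of the raw integer scores, while $c$ remains standardized. For $\sigma\ge1$ we may take $\kappa=4$.

Call a random vector $Y$ a *Bernoulli vector* if its coordinates are independent and each of them:

- is a constant plus a finite sum of independent Bernoulli variables;
- has variance in $[\sigma^2/2,6\sigma^2]$.

The raw score vector and $X$ are both Bernoulli vectors.

Let $\mathbb P_g$ be the law tilted by $e^{\langle g,Y\rangle}$. If $\|g\|\le1$, tilting keeps the summands independent and Bernoulli, and multiplies each variance by a factor in $[1/e,e]$. The coordinates of $X$ have variance $2\sigma^2$, so $X$ is still a Bernoulli vector under $\mathbb P_g$.

**Lemma 7 (Slab Estimates).** *There are absolute constants $C_0,L_0\ge1$ with the following property. Let $Y$ be a Bernoulli vector, and let $\mathcal S=\{|\langle Y,w\rangle-z|\le L\}$ with $w\in\mathbb S$, $z\in\mathbb R$ and $L\ge1$.*

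*(i) If $\|g\|\le1$, then $\mathbb E[e^{\langle g,Y-\mathbb EY\rangle}\mathbb 1_{\mathcal S}]\le e^{9\sigma^2\|g\|^2}\min\{1,C_0L/\sigma\}$.*

*(ii) If $\|h\|\le1$ and $0\le x\le18\sigma$, then $\mathbb P(\mathcal S,\ \langle Y-\mathbb EY,h\rangle\ge x\sigma)\le C_0Le^{-x^2/36}/\sigma$.*

*(iii) If $\sigma\ge L_0$, then $\mathbb P(|\langle Y-\mathbb EY,w\rangle|\le L_0)\ge1/\sigma$.*

*Proof.* The left side of (i) equals $\mathbb Ee^{\langle g,Y-\mathbb EY\rangle}\cdot\mathbb P_g(\mathcal S)$. Tilted variances are at most $6e\sigma^2$, so the first factor is at most $e^{9\sigma^2\|g\|^2}$. Under $\mathbb P_g$ the variance of $\langle Y,w\rangle$ is at least $\sigma^2/(2e)$, so (T2) gives $\mathbb P_g(\mathcal S)\le C_0L/\sigma$.

Part (ii) follows from (i) and Markov's inequality with $g=xh/(18\sigma)$.

By (T2), the probability in (iii) is at least $(L_0/C-C)/\sigma$. This is at least $1/\sigma$ for large $L_0$. □

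**Lemma 8 (Binomial Slices).** *If $\sigma\ge1$, then $c$ is $(C,1/\sigma)$-spread, and $\operatorname{tr}\Lambda\le C(1+\sqrt{M/\sigma})$ for every $v^*$ and $M$.*

*Proof.* For $|\theta|\le\pi$, the binomial characteristic function has modulus
$$\big(1-4m(1-m)\sin^2(\theta/2)\big)^{d/2}\le e^{-2\sigma^2\theta^2/\pi^2}.$$
So the characteristic function of any planar projection of $c$ has modulus at most $e^{-2\|s\|^2/\pi^2}$ for $\|s\|\le\sigma$. By (T4), every square of side $1/\sigma$ has mass at most $C/\sigma^2$. Covering a rectangle by such squares proves the first claim.

For the second, put $x_i=M\min\{|J_i|,1\}$. When $\mu_i\ne0$, apply Lemma 7(i) to the raw scores with $w=v^*$, $g=\mu_i/(\sigma\|\mu_i\|)$ and $L=1+\sigma|J_i|$. If $J_i$ is unbounded, let $L\to\infty$. Jensen's inequality on slice $i$ gives
$$e^{\|\mu_i\|}\le M\,\mathbb E\big[e^{\langle c,\mu_i\rangle/\|\mu_i\|}\mathbb 1\{Z\in J_i\}\big]\le C(M/\sigma+x_i).$$
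Since $z^2\le8e^{z/2}$ for $z\ge0$, we get $\|\mu_i\|^2\le C(\sqrt{M/\sigma}+\sqrt{x_i})$. By Lemma 2,
$$\frac1M\sum_i\sqrt{x_i}\le1+\int_1^\infty5s^{-4/3}ds=16 .$$
Averaging over $i$ completes the proof. □

**Lemma 9 (Binomial Match).** *There is an absolute constant $A_0$ with the following property. Let $A_0/\sigma^2\le\lambda\le1$, $r=\lambda/144$ and $t=1/(\sigma\lambda)$. Any $u,u'\in\mathbb S$ with $\|u-u'\|\ge\lambda$ have a match at radius $r$ with error*
$$\exp\big(-k_2\,\sigma^{-1}e^{-A_0(1+t)^2}\big).$$

*Proof.* Put $x=x_0(1+t)$, where $x_0\ge4L_0$ is a large absolute constant. The hypothesis gives $\sigma\ge\sqrt{A_0}$ and $t\le\sigma/A_0$. Hence $4x\le\sigma$ if $A_0$ is large in terms of $x_0$.

Write $u=\alpha w+\beta h$ and $u'=\alpha w-\beta h$, with $w,h$ orthonormal, $0\le\alpha\le1$ and $\beta\ge\lambda/2$. Define
$$\mathcal E=\{|\langle X,w\rangle|\le L_0,\ \langle X,h\rangle\ge x\sigma\}.$$
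Since $\lambda x\sigma\ge x_0\ge4L_0$, on $\mathcal E$ we have
$$\langle X,u\rangle\ge\lambda x\sigma/4,\qquad\langle X,u'\rangle\le-\lambda x\sigma/4 .\tag{4.5}$$

*Step 1: the probability of $\mathcal E$.* The tilted mean of $X_j$ vanishes at $g_j=0$, and its derivative is at least $\sigma^2/2$ on $[-1,1]$. So there is $g$ with $\mathbb E_gX=2x\sigma h$ and $|g_j|\le4x|h_j|/\sigma$. In particular $\|g\|\le4x/\sigma\le1$.

Under $\mathbb P_g$, apply Lemma 7(iii), and apply Lemma 7(ii) in the directions $-h$ and $g/\|g\|$. With $\mathbb P_g$-probability at least
$$\frac{1-2C_0L_0e^{-x^2/36}}{\sigma}\ge\frac1{2\sigma},$$
the event $\mathcal E$ holds and $\langle g,X\rangle\le3x\sigma\|g\|\le12x^2$. Since $\mathbb Ee^{\langle g,X\rangle}\ge1$, undoing the tilt gives
$$\mathbb P(\mathcal E)\ge\frac{e^{-12x^2}}{2\sigma}.\tag{4.6}$$

*Step 2: labels on $\mathcal E$ are reliable.* Let $v^*\in\mathcal B(u,r)$. By (4.5), a label $-1$ on $\mathcal E$ forces $\langle X,(u-v^*)/r\rangle\ge36x\sigma$. By Lemma 7(ii) and (4.6),
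$$\mathbb P(\mathcal E,\ y=-1)\le C_0L_0e^{-36x^2}/\sigma\le\mathbb P(\mathcal E)/4$$
for large $x_0$. It follows that $\mathbb E\,2^{-y\mathbb 1_{\mathcal E}}\le1-\mathbb P(\mathcal E)/8$.

*Step 3: the test.* Declare $u$ the winner exactly when $\sum_iy_i\mathbb 1_{\mathcal E}(X^i)>0$. By Markov's inequality, $u$ loses with probability at most $e^{-k_2\mathbb P(\mathcal E)/8}$. The case $v^*\in\mathcal B(u',r)$ is the same with signs reversed. Now apply (4.6). □

**Theorem 4.4 (Minimax Sample Complexity for Binomial Scores).** *There are absolute constants $0<a<A$ such that the following holds for all $n\ge2$, $d\ge1$, $m\in(0,1)$ and $\delta\le1/4$. If $A/\sigma^2\le\epsilon\le a$, then*
$$\frac a\epsilon\Big(n+e^{a/(\sigma\epsilon)^2}\log\frac1\delta\Big)\ \le\ k^*\ \le\ \frac A\epsilon\Big(n+e^{A/(\sigma\epsilon)^2}\log\frac1\delta\Big).\tag{4.7}$$
*If $\epsilon\le a/d$, then $k^*=\infty$.*

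*Proof. Upper bound.* Theorem 4.2 and Lemma 8 give an absolute constant $C_1$ with the following property. For every $\epsilon'\in[C_1/\sigma,1]$, $O(N/\epsilon')$ comparisons ensure $\mathbf V\subset\mathcal B(v^*,\epsilon')$ with probability at least $1-\delta/3$. This settles the case $\epsilon\ge C_1/\sigma$.

Suppose now that $\epsilon<C_1/\sigma$. For large $A$ we have $C_1/\sigma\le1$. Run Algorithm 4.1 with $\lambda=\epsilon/2$, $r=\lambda/144$ and $k_1=\lceil CN/\epsilon\rceil$. Put $t=1/(\sigma\lambda)$.

With probability at least $1-2\delta/3$, both $\operatorname{diam}\mathbf V\le2C_1/\sigma$ and (4.3) hold. Here $M/\sigma\le Ct$ and $\operatorname{diam}\mathbf V/r\le Ct$. Lemma 8 therefore gives
$$\log|\mathcal L|\le C(1+\sqrt t)\log(1+Ct)\le C(1+t).$$
By Lemmas 1 and 9, the tournament fails with probability at most $\delta/3$ for
$$k_2=\Big\lceil\sigma e^{A_0(1+t)^2}\big(C(1+t)+\log(3/\delta)\big)\Big\rceil .$$
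Since $\sigma<C_1/\epsilon$ and $t=2/(\sigma\epsilon)$, the sum $k_1+k_2$ satisfies (4.7).

*Lower bound.* Normalize the vectors $e_1+3\epsilon e_2$ and $e_1+6\epsilon e_2$. For small $a$, their distance exceeds $2\epsilon$. Their labels can differ only if
$$1\le|X_1|\le6\epsilon|X_2| .$$
This is impossible when $6\epsilon d<1$, so Lemma 4(i) proves the last assertion.

In general, (T2) gives $\max_j\mathbb P(X_1=j)\le C/\sigma$. The disagreement probability therefore satisfies
$$q\le\frac{C\epsilon}\sigma\,\mathbb E\Big[|X_2|\,\mathbb 1\Big\{|X_2|\ge\frac1{6\epsilon}\Big\}\Big]\le C\epsilon\;\mathbb P\Big(|X_2|\ge\frac1{6\epsilon}\Big)^{1/2}\le C\epsilon\,e^{-1/(360\sigma^2\epsilon^2)} .$$
The second step is Cauchy–Schwarz. The third is Bernstein's inequality, using $1/(6\epsilon)\le\sigma^2$. Lemma 4(i) now gives the second term of the lower bound, and Lemma 4(ii) gives the first. □

For fixed $m$, the thresholds $A/\sigma^2$ and $a/d$ differ by a constant factor. The best attainable error thus has order $1/d$ in every dimension.

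The last theorem shows that (4.7) cannot be proved by bounding the radius of $\mathbf V$, which is the route taken in [1].

**Theorem 4.5 (The Feasibility Region Alone Is Not Enough).** *For every $m\in(0,1)$ there is $b>0$ with the following property. Fix $d$ and $0<\epsilon\le\min\{1/4,b/\sigma\}$, and let*
$$k=\big\lfloor(n-1)\,e^{b^2/(\sigma\epsilon)^2}\big\rfloor .$$
*There are preference vectors $v^*=v^*_n$ such that $\mathbb P(\mathbf V\subset\mathcal B(v^*,\epsilon))\to0$ as $n\to\infty$.*

*Proof.* Put $l=n-1$. Let $G$ be the $k\times l$ matrix with entries $X^i_j/\sigma$, for $j\ge2$. By Hoeffding's lemma, their subgaussian norm is bounded in terms of $m$. So the bounds of (T5) hold with probability tending to one, with $D=D(m)$. Set
$$T=\frac1{4D\sigma\epsilon},\qquad\gamma=e^{-T^2/12}.$$
Taking $b$ small ensures $k/l\le\gamma^{-1/2}$, and makes $T$ as large and $\gamma$ as small as needed below.

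Let $h=(1,\dots,1)/\sqrt l$, and let $v^*$ be proportional to $(1,h/(2d\sqrt l))$. Then $\|v^*-e_1\|\to0$. Put $z=Gh$, and let $s_i=1$ if $z_i\ge0$ and $s_i=-1$ otherwise. The label $y_i$ is the sign of $X^i_1$ when $X_1^i\ne0$, and it is $s_i$ when $X_1^i=0$.

Define $z_i'=s_i\min\{\max\{|z_i|,\gamma\},T\}$. The $z_i$ are i.i.d., uniformly subgaussian, and converge in law to $\mathcal N(0,2)$. Hence
$$\lim_n\mathbb E(z_i-z_i')^2\le\gamma^3+2e^{-T^2/4}=3\gamma^3 .$$
By Chebyshev's inequality, with probability tending to one, $\|z-z'\|^2\le4\gamma^3k$ and $\|z\|^2\ge1.9k$.

Linear programming duality and (T5) give, for small $\gamma$,
$$\min_{h'}\|Gh'-z'\|_\infty=\max_{\substack{G^\top\zeta=0\\ \|\zeta\|_1\le1}}\langle\zeta,z'-z\rangle\le2D\gamma^{3/2}\sqrt{\frac kl\log\frac{ek}l}\le\frac\gamma2 .$$
A minimizer $h'$ satisfies $0<s_i(Gh')_i<2T$ for all $i$. Moreover,
$$\|Gh'\|\ge\big(\sqrt{1.9}-2\gamma^{3/2}-\gamma/2\big)\sqrt k\ge\sqrt k,$$
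so $\|h'\|\ge1/D$.

Let $u$ be the normalization of $(1,h'/(2T\sigma))$. Then $\langle X^i,u\rangle$ is a positive multiple of $X_1^i+(Gh')_i/(2T)$, whose sign is $y_i$. Thus $u\in\mathbf V$.

The tangent of the angle between $u$ and $e_1$ is at least $1/(2DT\sigma)=2\epsilon$. Hence $\|u-e_1\|\ge2\epsilon/\sqrt{1+4\epsilon^2}>1.5\epsilon$, and $\|u-v^*\|>\epsilon$ for large $n$. □

For example, take $m=1/2$, constant $\delta$, large $d$ and $\epsilon=4A/d$. Algorithm 4.1 uses $O(nd)+e^{O(d)}$ comparisons. For large $n$, the feasibility region needs $ne^{\Omega(d)}$ comparisons to shrink to the same accuracy.

# 5 | Conclusions

In the model of [1], the optimal dependence on the number of scores does not require Gaussian contexts. For i.i.d. scores with bounded kurtosis, each score costs $\Theta(1/\epsilon)$ comparisons once $\epsilon$ is at least twice the resolution. All other features of the law enter through a term independent of the dimension. For binomial scores we determined that term up to absolute constants, including one in the exponent.

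The results have limits. Both answers must come from the same isotropic law, so the biased Gaussian case of [1] is not covered. The function $F$ in Theorem 4.3 comes from a compactness argument and is not explicit. The tournament uses knowledge of the context law, and we make no claim about its running time.

## 5.1. Future Works

Theorem 4.3 leaves open the window $\epsilon_0/2\le\epsilon\le\epsilon_0$, and Theorem 4.4 leaves open the exact constant in the exponent. Since Theorem 4.1 allows dependent scores, it is also natural to ask which dependent laws admit equally cheap matches. A further direction is an analogue of Lemma 3 for noisy preferences.
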